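# Exact Scaling Laws for a Random-Features Bigram Model at Every Sample Size, with Light- or Heavy-Tailed Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Enoch and Dohmatob (2026) derived the regret of a bigram model whose tokens pass through a fixed random embedding of width $N$. Their theorem assumes Zipf frequencies, a common collision probability, embedding entries with Gaussian concentration, and enough data to see the rarest token many times. We prove a two-sided law for every bigram distribution, sample size and vocabulary size. The entries may have any centered law of finite variance, or any symmetric law with a power tail of index $2a<2$. For Zipf frequencies with exponent $\alpha$, the law gives exact asymptotics whenever the width is at most a fixed fraction of the expected number of observed tokens. With finite variance it contains the earlier formula and extends it to undersampled corpora. With infinite variance that formula fails. The bias at $\alpha=1$ grows by a factor of up to $1/a$, and a second transition appears at $\alpha=1/a$, below which the width exponent changes.

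## 1 Introduction

The loss of a language model falls predictably with its size (Kaplan et al., 2020). Solvable models help to explain which features of the data and of the architecture set the rate. Enoch and Dohmatob (2026) proposed one such model, a least-squares bigram predictor built on frozen random token embeddings. They found three width regimes, according to whether the Zipf exponent is below, at, or above one.

Their result leaves two questions open. First, in a large vocabulary many tokens are seen once or never. What replaces their law when the counts do not concentrate? Second, their formula makes no reference to the distribution of the embedding. Are the exponents a property of the language alone, or can the embedding change them? We answer both questions with one formula.

### 1.1 Contributions

**– A law for all data distributions and sample sizes.** Theorem 2 bounds the regret above and below by an explicit function evaluated at widths $(1\mp\epsilon)N$, up to factors $1\pm\epsilon$ and an exponentially small error. The constants depend only on $\epsilon$ and the entry law.

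**– Universality under two moments.** The formula of Enoch and Dohmatob holds for every centered entry law of finite variance, symmetric or not. For undersampled corpora we obtain a closed form in Gamma functions (Corollary 4).

**– New exponents for heavy-tailed embeddings.** No moment of order below two suffices for that formula. Theorem 3 gives the replacement, with exact constants. For $1<\alpha<1/a$, the width exponent is $(\alpha-1)/(a\alpha)$ instead of $\alpha-1$, and the decay starts only once $N$ exceeds a power of the observed vocabulary size.

### 1.2 Related work

**Zipfian models.** Hutter (2021), Cabannes et al. (2024) and Kunstner and Bach (2025) study scaling in data, memory and training time. Our model and its reduction to weighted least squares come from Enoch and Dohmatob (2026). Their proof uses sign symmetry of the entries, and its final step assumes that a random-matrix remainder is small relative to the regret. Our results supply that estimate. Sous and Winer (2026) find exponents for the population loss of a sparse-input model with Gaussian embeddings, where the interpolation threshold is also set by the number of observed coordinates. The asymptotics of that number go back to Karlin (1967).

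**Random projections.** The finite-variance fixed point is a form of the Marchenko–Pastur equation. Dereziński et al. (2020) use it to approximate the expected residual projection of a sub-Gaussian sketch, for widths below the stable rank. Here the stable rank is about $1/p_1$, which is bounded when $\alpha>1$. Cheng and Montanari (2024) and Defilippis et al. (2024) handle power-law spectra under Hanson–Wright-type concentration. These three works give convergence rates, which we do not. LeJeune et al. (2024) treat proportional dimensions under $8+\delta$ moments, and Yang (2026) treats general sketches of fixed width on randomly rotated inputs. Our estimate is uniform over all weights and targets and needs no concentration of the entries.

**Heavy-tailed random matrices.** The function $\Phi$ below appears in the limiting spectra of Ben Arous and Guionnet (2008) and Belinschi et al. (2009). The latter allow a fixed variance profile with proportional dimensions. We need relative errors at zero regularization, with unrestricted aspect ratio and weights. We borrow two devices from this literature: the Gaussian representation of heavy-tailed quadratic forms (Bordenave and Guionnet, 2013), and concentration through low-rank perturbations (Bordenave et al., 2011).

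## 2 Theoretical Setup

Token $k\in[d]$ has frequency $p_k>0$ and is followed by token $j$ with probability $\pi_{j\mid k}$. Its collision probability is $A_k:=\sum_j\pi_{j\mid k}^2\in[1/d,1]$. The marginals are *Zipf* with exponent $\alpha\ge0$ if $p_k=k^{-\alpha}/H_{d,\alpha}$, where $H_{d,\alpha}:=\sum_{k\le d}k^{-\alpha}$. We assume this only where stated.

### 2.1 Unconstrained Bigram Model

We observe $n$ independent token pairs, stored as one-hot rows of $X,Y\in\mathbb R^{n\times d}$. The loss is $L(W):=n^{-1}\|XW-Y\|_{\rm Fro}^2$, with unconstrained minimizer $W_*$. Let $c_k\sim\mathrm{Bin}(n,p_k)$ be the number of pairs with context $k$, and put

$$I:=\{k:c_k>0\},\qquad \bar S:=\mathbb E|I|=\sum_k\big(1-(1-p_k)^n\big).$$

For $k\in I$, row $k$ of $W_*$ is the empirical next-token distribution $M_k$.

### 2.2 A Capacity-Constrained Bigram Model

The constrained model has $W=\Omega\Theta$, where $\Theta\in\mathbb R^{N\times d}$ is trained and $\Omega\in\mathbb R^{d\times N}$ is independent of the data.

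**Assumption 1 (Random embeddings).** The entries of $\Omega$ are independent copies of a fixed variable $\omega$, up to a common scale factor. One of the following holds.

- (i) $\mathbb E\omega=0$ and $0<\mathbb E\omega^2<\infty$. In this case set $a:=1$.
- (ii) $\omega$ is symmetric, and $t^{2a}\,\mathbb P(|\omega|>t)$ has a finite positive limit as $t\to\infty$, for some $a\in(0,1)$.

For example, Cauchy entries have $a=1/2$. Assumption 1 is in force throughout. We study

$$R:=\min_\Theta L(\Omega\Theta)-L(W_*),\qquad r_{n,d}(N):=\mathbb E R .$$

This is the quantity computed in the formulas and proofs of Enoch and Dohmatob. Their definition also divides by $L(0)-L(W_*)$, and Theorem 3 covers that version too.

## 3 Main Results

The entry law enters the formulas only through

$$\Phi(x):=\int_0^\infty e^{-s-(sx)^a}\,ds,\qquad h(x):=1-\Phi(x).$$

Equivalently, $\Phi(x)=\mathbb E(1+xT)^{-1}$, where $T>0$ satisfies $\mathbb Ee^{-sT}=e^{-s^a}$. For $a=1$ we have $\Phi(x)=1/(1+x)$.

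### 3.1 Bias-Variance Decomposition

For $\mu>0$ define

$$F(\mu):=\sum_{k\in I}h\Big(\frac{c_k}\mu\Big),\quad \hat B(\mu):=\frac1n\sum_{k\in I}A_kc_k\,\Phi\Big(\frac{c_k}\mu\Big),\quad \hat V(\mu):=\frac1n\sum_{k\in I}(1-A_k)\,\Phi\Big(\frac{c_k}\mu\Big).$$

**Proposition 1.** *For each $\epsilon\in(0,1)$ there are $N_0,\kappa>0$, depending only on $\epsilon$ and the law of $\omega$, with the following property. For all $N\ge N_0$, all $n,d$, all bigram distributions, all count vectors $c$ and all $\mu>0$,*

$$\boxed{\begin{aligned}F(\mu)\le(1-\epsilon)N\ &\Longrightarrow\ \mathbb E[R\mid c]\le(1+\epsilon)\big(\hat B(\mu)+\hat V(\mu)\big)+e^{-\kappa N},\\ F(\mu)\ge(1+\epsilon)N\ &\Longrightarrow\ \mathbb E[R\mid c]\ge(1-\epsilon)\big(\hat B(\mu)+\hat V(\mu)\big).\end{aligned}}$$

Token $k$ thus uses about $h(c_k/\mu)$ of the $N$ available dimensions. Since $h(x)\asymp x^a$ near zero, heavy-tailed embeddings spend more of their width on rare tokens. The exponential term cannot be dropped: with random signs, two given tokens receive the same embedding with probability $2^{-N}$.

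### 3.2 Sketch of Proof of Proposition 1

We add a ridge penalty that costs a small fraction of the $N$ degrees of freedom. A Fourier computation then shows that the leverage of token $k$ has mean about $h(c_k/\mu)$, with a relative error that is uniform in $c_k$. This leads to the upper bound.

The lower bound requires removing the penalty, which we do without estimating a smallest singular value. Leverages sum to at most $N$, so removing the penalty can raise their total only slightly. The leave-one-out quadratic form therefore barely changes when tested at some scale. That scale may lie far out in its tail, and a doubling inequality transfers the conclusion to the typical scale. Appendix A.1 gives the full proof.

### 3.3 Explicit Scaling Laws

The function $\bar F:=\mathbb EF$ decreases continuously from $\bar S$ to $0$. For $0<t<\bar S$, define $\mu(t)$ and $\rho(t)$ by

$$\sum_{k=1}^d\mathbb E\,h\big(c_k/\mu(t)\big)=t,\qquad \rho(t):=\mathbb E\hat B(\mu(t))+\mathbb E\hat V(\mu(t)).$$

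Set $\rho(t):=0$ for $t\ge\bar S$. Each term in these sums involves a single binomial variable.

**Theorem 2 (Arbitrary data).** *For each $\epsilon\in(0,1)$ there are $N_0,\kappa>0$, depending only on $\epsilon$ and the law of $\omega$, such that for all $N\ge N_0$, all $n,d$ and all bigram distributions,*

$$\boxed{(1-\epsilon)\,\rho\big((1+\epsilon)N\big)-e^{-\kappa N}\ \le\ r_{n,d}(N)\ \le\ (1+\epsilon)\,\rho\big((1-\epsilon)N\big)+e^{-\kappa N}.}$$

For Zipf marginals the two sides match.

**Theorem 3 (Zipf marginals).** *Fix $\alpha\ge0$. Let $N\to\infty$, with $n$ and $d$ varying arbitrarily subject to $\limsup N/\bar S<1$. Assume $\min_kA_k\ge e^{-o(N)}$, which is automatic if $\log d=o(N)$. Then, with $\mu:=\mu(N)$,*

$$\boxed{r_{n,d}(N)\sim B+V,\qquad B:=\mathbb E\hat B(\mu),\quad V:=\mathbb E\hat V(\mu).}$$

*Suppose further that $A_k\equiv A$ is fixed. Then*

$$V=(1-A)\frac{\bar S-N}n,\qquad \mathbb E\frac R{L(0)-L(W_*)}\sim\frac{B+V}{A+(1-A)\bar S/n},$$

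*and $B=AN\mu/n$ if $a=1$. When $N=o(\bar S)$, the bias is as follows.*

**(i) Sub-critical exponent.** *If $\alpha<1$, then $B\sim A$.*

**(ii) Critical exponent.** *If $\alpha=1$, then*

$$B\sim A\min\Big\{1,\ \frac{\log(d/\bar S)+a^{-1}\log(\bar S/N)}{\log d}\Big\}.$$

**(iii) Super-critical exponent.** *If $\alpha>1$, then $\bar S\asymp\min(d,n^{1/\alpha})$. Put $\Lambda:=\sum_k\mathbb E(H_{d,\alpha}c_k/n)^a$ and*

$$N_{\rm eff}:=\begin{cases}N\big/\big[\Gamma(1+\frac1\alpha)\,\Gamma(1-\frac1{a\alpha})\big],&\alpha>1/a,\\[2pt] N\big/\big[\Gamma(1+a)\log(\bar S/N)\big],&\alpha=1/a,\\[2pt] \big(N/[\Gamma(1+a)\Lambda]\big)^{1/(a\alpha)},&\alpha<1/a.\end{cases}$$

*If $N_{\rm eff}\to\infty$, then*

$$B\sim A\,\frac{\Gamma(1+\frac1\alpha)\,\Gamma(\frac{\alpha-1}{a\alpha})}{a\,\zeta(\alpha)}\;N_{\rm eff}^{-(\alpha-1)}.$$

*In the case $\alpha<1/a$ we have $\Lambda\asymp\bar S^{1-a\alpha}$. Moreover, in that case $B\asymp1$ if $N=O(\bar S^{1-a\alpha})$, and $B\to A$ if $N=o(\bar S^{1-a\alpha})$.*

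With finite variance, the fixed point simplifies at both extremes of the sample size.

**Corollary 4.** *In Theorem 3, let $a=1$ and $A_k\equiv A$.*

*(a) If $n\gg d^\alpha H_{d,\alpha}$, then $r_{n,d}(N)\sim AN\nu+(1-A)(d-N)/n$, where $\sum_kp_k/(p_k+\nu)=N$.*

*(b) If $n\ll d^\alpha H_{d,\alpha}$ and $N/\bar S\to\psi\in(0,1)$, put $\sigma:=1/\max(1,\alpha)$. Then*

$$r_{n,d}(N)\sim\frac{\bar S}n\big[A\psi\mu_*+(1-A)(1-\psi)\big],\quad\text{where }\mu_*>0\text{ solves }\ \frac{\Gamma(1+\sigma)\Gamma(1+\mu_*)}{\Gamma(1+\sigma+\mu_*)}=\psi .$$

*For $\alpha\le1$ this reduces to $(\bar S-N)/n$. For $\alpha>1$ we have $\bar S\sim\Gamma(1-\sigma)(n/\zeta(\alpha))^\sigma$.*

Part (a) is the law of Enoch and Dohmatob, now under two moments only.

### 3.4 A Canonical Scaling for the Embedding Dimension

Take $N\sim\gamma d^\beta$ with $0<\beta<1$, $A_k\equiv A$, and $n\gg d^\alpha H_{d,\alpha}$, so that $\bar S\sim d$. Theorem 3 gives

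$$r_{n,d}(N)\to A\min\Big\{1,\frac{1-\beta}a\Big\}\qquad(\alpha=1),$$

$$-\frac{\log r_{n,d}(N)}{\log d}\to(\alpha-1)\min\Big\{\beta,\Big(1-\frac{1-\beta}{a\alpha}\Big)_+\Big\}\qquad(\alpha>1).$$

For $a=1$ these limits are $A(1-\beta)$ and $(\alpha-1)\beta$. For Cauchy embeddings at $\alpha=1$, the limiting regret stays at its initial value $A$ for all $\beta\le1/2$. Since $a$ may be arbitrarily close to one, finite variance in Corollary 4(a) cannot be weakened to a finite moment of any lower order.

## 4 Concluding Remark

The scaling of this model is the same for all centered embeddings of finite variance. For heavier tails it depends on both the Zipf exponent and the tail index. In either case, the width should be compared with the number of tokens actually observed.

**Future Directions.** We do not obtain an asymptotic equivalent when $N/\bar S\to1$. For $a<1$, we do not treat skewed entries or slowly varying corrections to the tail. As in the earlier work, regret is measured on the training sample, and the test loss would need a separate analysis.

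# Appendix

## A Proof of Main Results

Write $f(x):=x/(1+x)$. The two expressions for $\Phi$ give the following facts.

- $\Phi$ is convex and decreasing, while $h(x)$ and $x\Phi(x)$ are concave and increasing. In particular, $\Phi(x/K)\le K\Phi(x)$ for $K\ge1$.
- $x\Phi(x)\to\Gamma(1+1/a)$ as $x\to\infty$.
- $h(x)\le\Gamma(1+a)x^a\le x^a$. As $x\to0$, $h(x)\sim\Gamma(1+a)x^a$ and $xh'(x)/h(x)\to a$.

Rescaling $\Omega$ does not change $R$. In both cases of Assumption 1 we may therefore assume (Feller, 1971, Ch. XVII) that

$$\varphi(t):=\mathbb Ee^{it\omega}=1-|t|^{2a}+o(|t|^{2a})\qquad(t\to0).\tag{1}$$

### A.1 Proof of Proposition 1

**Step 1: Reduction to weighted least squares.** Take finitely many real weights $c_k>0$ and targets $m_k\in\mathbb R$. Let $z,z_k\in\mathbb R^N$ have independent entries distributed as $\omega$. Define $F$ as before, and set

$$\mathcal R:=\min_\theta\sum_kc_k(m_k-z_k^\top\theta)^2,\quad D(\mu):=\sum_kc_km_k^2\Phi(c_k/\mu),\quad D_\infty:=\sum_kc_km_k^2 .$$

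We will show that for $N\ge N_0$, uniformly in the weights and targets,

$$F(\mu)\le(1-\epsilon)N\ \Longrightarrow\ \mathbb E\mathcal R\le(1+\epsilon)D(\mu)+e^{-\kappa N}D_\infty,\tag{2}$$

$$F(\mu)\ge(1+\epsilon)N\ \Longrightarrow\ \mathbb E\mathcal R\ge(1-\epsilon)D(\mu).\tag{3}$$

These imply the proposition. Indeed, $L(W)-L(W_*)=n^{-1}\sum_{k\in I}c_k\|W_k-M_k\|^2$, and the minimization separates over columns. Apply (2) and (3) to each column of $M$, conditionally on the data. Then use $\|M_k\|\le1$ and $\mathbb E[c_k\|M_k\|^2\mid c]=A_kc_k+1-A_k$.

In the rest of A.1, $\delta\in(0,1/4]$ is fixed before $N\to\infty$. The constants $C,\kappa>0$ may change from line to line. They, and all $o(1)$ bounds, depend only on $\delta$ and the law of $\omega$. The constants $C_0,C_1,C_2$ depend on that law alone.

**Step 2: Quadratic forms.** For $0\preceq Q\preceq \mathrm{Id}_N$, let $g\sim\mathcal N(0,2Q)$ and define

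$$\mathcal L_Q(s):=\mathbb Ee^{-sz^\top Qz},\qquad v(Q):=\mathbb E\sum_j|g_j|^{2a}=b\sum_jQ_{jj}^a,$$

where $b>0$ depends only on $a$. Note that $b\operatorname{tr}Q\le v(Q)\le bN$.

**Lemma 5.** *Uniformly over $s>0$ and such $Q$ with $\operatorname{tr}Q\ge\delta N$,*

$$\mathcal L_Q(s)\le e^{-\kappa Ns^a}+2e^{-\kappa N},\qquad |\mathcal L_Q(s)-e^{-v(Q)s^a}|\le o(1)\min(1,Ns^a).$$

*Proof.* Integrating $e^{i\sqrt s\,g^\top z}$ in the two possible orders gives $\mathcal L_Q(s)=\mathbb E\prod_j\varphi(\sqrt s\,g_j)$.

Let $\chi(x):=(1-|x-2|)_+$. At least $\delta N/2$ diagonal entries of $Q$ are at least $\delta/2$, so $\sum_j\chi(g_j)$ has mean at least $\kappa N$. This sum is a $\sqrt{2N}$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, at least $\kappa N$ of the $g_j$ lie in $[1,3]$, except with probability $e^{-\kappa N}$. By (1), there is $s_0>0$ such that $|\varphi(\sqrt s\,x)|\le e^{-s^a/2}$ for $s\le s_0$ and $x\in[1,3]$. This proves the first bound for $s\le s_0$. Monotonicity of $\mathcal L_Q$ extends it to all $s$.

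By the first bound, it suffices to prove the second on $Ns^a\le K$, for each fixed $K$. By (1), $|\varphi(t)-e^{-|t|^{2a}}|\le|t|^{2a}\xi(|t|)$, with $\xi$ bounded and nondecreasing and $\xi(0+)=0$. Since $s\to0$ uniformly in this range, telescoping the product and dominated convergence give

$$\Big|\mathcal L_Q(s)-\mathbb Ee^{-s^a\sum_j|g_j|^{2a}}\Big|=o(Ns^a).$$

Let $\varrho_{ij}$ be the correlation of $g_i$ and $g_j$. The Hermite expansion of the even function $|x|^{2a}$ yields

$$\operatorname{Cov}(|g_i|^{2a},|g_j|^{2a})\le C\varrho_{ij}^2(Q_{ii}Q_{jj})^a\le C|Q_{ij}|^{2a}.$$

As $\sum_{i,j}Q_{ij}^2\le N$, Jensen's inequality bounds the variance of $\sum_j|g_j|^{2a}$ by $CN^{2-a}$. Replacing this sum by its mean $v(Q)$ therefore costs $O(s^aN^{1-a/2})$. ∎

**Step 3: Leverages with a ridge.** Put $G:=\sum_kc_kz_kz_k^\top$ and $G_k:=G-c_kz_kz_k^\top$. For $\lambda>0$ define

$$Q:=\lambda(G+\lambda)^{-1},\qquad q_k^\lambda:=z_k^\top(G_k+\lambda)^{-1}z_k,\qquad \mu_\lambda:=\lambda\,(\mathbb Ev(Q))^{-1/a}.$$

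The function $\lambda\mapsto\mathbb E\operatorname{tr}Q$ is continuous and nondecreasing, with limit $N$ at infinity. The Sherman–Morrison formula gives

$$\sum_kf(c_kq_k^\lambda)=N-\operatorname{tr}Q\le N.\tag{4}$$

**Lemma 6.** *Suppose $\mathbb E\operatorname{tr}Q\ge2\delta N$. Then $\mu_\lambda\le C\lambda N^{-1/a}$ and, uniformly in $k$ and $x>0$,*

$$\mathbb Ef(xq_k^\lambda)=(1+o(1))\,h(x/\mu_\lambda),\tag{5}$$

$$\mathbb E(1+xq_k^\lambda)^{-1}\le(1+o(1))\,\Phi(x/\mu_\lambda)+Ce^{-\kappa N},\tag{6}$$

$$F(\mu_\lambda)=(1+o(1))(N-\mathbb E\operatorname{tr}Q).\tag{7}$$

*If $a=1$, then $\mu_\lambda q_k^\lambda\to1$ in probability, uniformly, and $\mathbb P(\mu_\lambda q_k^\lambda\le\kappa)\le Ce^{-\kappa N}$.*

*Proof.* We have $\bar v:=\mathbb Ev(Q)\in[2b\delta N,bN]$, which bounds $\mu_\lambda$.

The matrix with rows $z_k^\top$ has $N$ independent columns. Replacing one column changes $G$, and hence $Q$, by a matrix of rank at most two. The change in $Q$ has operator norm at most one, so the diagonal of $Q$ moves by at most $2$ in $\ell^1$. The same bound holds when $Q$ is replaced by $Q_k:=\lambda(G_k+\lambda)^{-1}\succeq Q$. The bounded differences inequality now gives

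$$\mathbb P(\operatorname{tr}Q_k<\delta N)\le e^{-\kappa N},\qquad \mathbb E|v(Q_k)-\bar v|\le CN^{1-a/2}.$$

For the second estimate, replace $x^a$ by $(x+N^{-1/2})^a$. This changes each term by at most $N^{-a/2}$, and the new function has Lipschitz constant at most $N^{(1-a)/2}$.

Let $\mathcal M(s):=\mathbb Ee^{-s\mu_\lambda q_k^\lambda}=\mathbb E\mathcal L_{Q_k}(s\bar v^{-1/a})$. When $\operatorname{tr}Q_k\ge\delta N$, apply Lemma 5 together with the bound $|e^{-ws^a}-e^{-s^a}|\le C|w-1|\min(1,s^a)$, valid for $w\ge\delta$. Otherwise use $1-\mathcal L_{Q_k}\le1-\mathcal L_{\rm Id}$ and Lemma 5 for the identity matrix. We obtain

$$|\mathcal M(s)-e^{-s^a}|\le o(1)\min(1,s^a),\qquad \mathcal M(s)\le e^{-\kappa s^a}+Ce^{-\kappa N}.\tag{8}$$

Now $\mathbb E(1+xq_k^\lambda)^{-1}=\int_0^\infty e^{-s}\mathcal M(sx/\mu_\lambda)\,ds$. The first bound in (8) gives (5), because $\min(1,y)\le2(1-e^{-y})$. The two bounds together give

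$$|\mathcal M(s)-e^{-s^a}|\le o(1)e^{-\kappa s^a/2}+Ce^{-\kappa N}.$$

This yields (6), since $\Phi(y/K)\le K\Phi(y)$. Equation (7) follows from (4) and (5).

For $a=1$, (8) shows that the Laplace transform converges to $e^{-s}$. The lower-tail bound follows from $\mathbb P(\mu_\lambda q_k^\lambda\le t)\le e^{Nt}\mathcal M(N)$. ∎

**Step 4: Removing the ridge.**

**Lemma 7.** *Given $K\ge1$ and $\eta>0$, there is $\delta\in(0,1/4]$ such that the following holds for large $N$. Suppose $\mathbb E\operatorname{tr}Q=2\delta N$ and $c_\ell\le K\mu_\lambda$ for all $\ell$. Then for every $k$ and every $\lambda'\in(0,\lambda)$, the increment $\Delta_k:=q_k^{\lambda'}-q_k^\lambda\ge0$ satisfies $\mathbb Ef(K\mu_\lambda\Delta_k)\le\eta$.*

*Proof.* We first show that for every $\Sigma\succeq0$ and $t\ge1$,

$$\mathbb Ef(t\,z^\top\Sigma z)\le C_0t^a\,\mathbb Ef(z^\top\Sigma z).\tag{9}$$

For $a=1$ this is concavity. For $a<1$ it follows from the two-sided estimate $\mathbb Ef(z^\top\Sigma z)\asymp\min(1,\sum_j\Sigma_{jj}^a)$, whose constants depend only on the law of $\omega$.

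For the upper estimate, apply Jensen's inequality to the signs of the entries, and then subadditivity of $f$:

$$\mathbb Ef(z^\top\Sigma z)\le\sum_j\mathbb Ef(\Sigma_{jj}\omega^2)\le\sum_j\int_0^1\mathbb P(\Sigma_{jj}\omega^2>u)\,du\lesssim\sum_j\Sigma_{jj}^a.$$

For the lower estimate, use Lévy's inequality: independent symmetric vectors satisfy $\mathbb P(\max_j\|X_j\|>1)\le2\,\mathbb P(\|\sum_jX_j\|>1)$ (Ledoux and Talagrand, 1991, Prop. 2.3). Take $X_j$ to be column $j$ of $\Sigma^{1/2}$ times entry $j$ of $z$. The events $\{\|X_j\|>1\}$ are independent, with probabilities $\gtrsim\min(1,\Sigma_{jj}^a)$. This proves (9).

Fix $k$. For $\ell\ne k$, deleting row $\ell$ from $G_k$ increases $q_k^{\lambda'}$. After this deletion, $z_k$ may be replaced by $z_\ell$ without changing the law. Thus (4), applied to the system without row $k$, gives

$$\sum_\ell\mathbb Ef(c_\ell q_k^{\lambda'})\le N+1.$$

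By (5) and (7), both $\sum_\ell\mathbb Ef(c_\ell q_k^\lambda)$ and $\sum_\ell h(c_\ell/\mu_\lambda)$ equal $(1-2\delta+o(1))N$. Hence some $\ell$ satisfies, with $y:=c_\ell/\mu_\lambda\le K$,

$$\mathbb E\big[f(c_\ell q_k^{\lambda'})-f(c_\ell q_k^\lambda)\big]\le5\delta\,h(y)\le5\delta y^a.$$

For $u,w\ge0$ we have $f(w)\le(1+u)^2[f(u+w)-f(u)]$. For any $J>0$, (5) also gives

$$\mathbb P(c_\ell q_k^\lambda>J)\le2\,\mathbb Ef(c_\ell q_k^\lambda/J)\le3(y/J)^a.$$

Splitting on this event, we get

$$\mathbb Ef(c_\ell\Delta_k)\le\big[5\delta(1+J)^2+3J^{-a}\big]y^a.$$

Given $G_k$, the increment $\Delta_k$ is a positive semidefinite quadratic form in $z_k$. Apply (9) with $t=K/y$. The powers of $y$ cancel, leaving

$$\mathbb Ef(K\mu_\lambda\Delta_k)\le C_0K^a\big[5\delta(1+J)^2+3J^{-a}\big].$$

Choose $J$ large and then $\delta$ small. ∎

**Step 5: From leverages to residuals.** For any $\lambda>0$, let $\mathcal R^\lambda$ be the minimum in Step 1 with the penalty $\lambda\|\theta\|^2$ added. Then $\mathcal R^\lambda\downarrow\mathcal R$ as $\lambda\downarrow0$. Let $e_k:=m_k-z_k^\top\theta$ at the minimizer, and let $\theta_k$ be the minimizer with row $k$ omitted. Put

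$$u_k:=m_k-z_k^\top\theta_k,\qquad w_k:=(1+c_kq_k^\lambda)^{-1}.$$

The normal equations, the Sherman–Morrison formula and comparison of the minima give

$$\mathcal R^\lambda=\sum_kc_km_ke_k,\quad e_k=w_ku_k,\quad \sum_kc_ke_k^2\le\mathcal R^\lambda\le D_\infty,\quad \lambda\|\theta_k\|^2\le\mathcal R^\lambda.\tag{10}$$

If $a<1$, the bounded variable $w_kz_k^\top\theta_k$ is odd in $z_k$. By symmetry,

$$\mathbb E\mathcal R^\lambda=\sum_kc_km_k^2\,\mathbb Ew_k.\tag{11}$$

For $a=1$ the next lemma takes the place of symmetry.

**Lemma 8.** *Let $a=1$, and let $\eta$ be below a constant depending only on the law of $\omega$. If a number $\bar w>0$ satisfies $\mathbb P(|w_k/\bar w-1|>\eta)\le\eta$, then*

$$|\mathbb Ee_k-m_k\bar w|\le C_2\eta^{1/4}\big(|m_k|\bar w+\|e_k\|_{L^2}\big).$$

*Proof.* Let $\mathbb E'$ and $\mathbb P'$ integrate over $z_k$ only. Since $\mathbb E'u_k=m_k$, we have $|m_k|\le\mathbb E'|u_k|$ and $\mathbb E'|z_k^\top\theta_k|\le2\mathbb E'|u_k|$. The Marcinkiewicz–Zygmund and Jensen inequalities give $\mathbb E'|z_k^\top\theta_k|\gtrsim\|\theta_k\|\,\mathbb E|\omega|$. Therefore

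$$(\mathbb E'u_k^2)^{1/2}\le C_1\mathbb E'|u_k|.$$

Let $\mathcal B:=\{|w_k/\bar w-1|>\eta\}$ and $\mathcal G:=\{\mathbb P'(\mathcal B)\le\sqrt\eta\}$, so that $\mathbb P(\mathcal G^c)\le\sqrt\eta$. On $\mathcal G$, Cauchy–Schwarz gives $\mathbb E'[|u_k|1_{\mathcal B}]\le C_1\eta^{1/4}\mathbb E'|u_k|$. For small $\eta$ it follows that $\bar w\,\mathbb E'|u_k|\le4\mathbb E'|e_k|$. Thus, on $\mathcal G$,

$$\big|\mathbb E'[e_k1_{\mathcal B^c}]-m_k\bar w\big|=\big|\mathbb E'[u_k(w_k1_{\mathcal B^c}-\bar w)]\big|\le4(\eta+C_1\eta^{1/4})\,\mathbb E'|e_k|.$$

Integrate over $\mathcal G$. The omitted terms are at most $|m_k|\bar w\sqrt\eta$ and $\mathbb E[|e_k|1_{\mathcal B\cup\mathcal G^c}]\le\sqrt2\,\eta^{1/4}\|e_k\|_{L^2}$. ∎

**Step 6: Proof of (2).** Take $\delta=\epsilon/4$. We can choose $\lambda$ with $\mathbb E\operatorname{tr}Q\ge2\delta N$ and $\mu_\lambda\le\mu$. Indeed, if $\mathbb E\operatorname{tr}Q=2\delta N$ for some $\lambda$, then (7) gives $F(\mu_\lambda)>F(\mu)$ there. Otherwise $\mathbb E\operatorname{tr}Q>2\delta N$ for every $\lambda$, and $\mu_\lambda\to0$ as $\lambda\to0$.

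We have $\mathcal R\le\mathcal R^\lambda$ and $D:=D(\mu_\lambda)\le D(\mu)$. For $a<1$, (6) and (11) now prove (2).

For $a=1$, put $\bar w_k:=\mu_\lambda/(\mu_\lambda+c_k)$. The ratio $\bar w_k/w_k$ lies between $1$ and $\mu_\lambda q_k^\lambda$. By Lemma 6, Lemma 8 applies with $\eta=o(1)$. Moreover, $w_k\le C\bar w_k$ holds surely if $c_k\le\mu_\lambda$, and with probability at least $1-Ce^{-\kappa N}$ otherwise. By (10),

$$\|e_k\|_{L^2}\le C\bar w_k\Big(|m_k|+\sqrt{\mathbb E\mathcal R^\lambda/\lambda}\Big)+Ce^{-\kappa N}\sqrt{D_\infty/c_k}\;1_{\{c_k>\mu_\lambda\}}.$$

At most $2F(\mu_\lambda)\le3N$ weights exceed $\mu_\lambda$. Also $\sum_kc_k\bar w_k=\mu_\lambda F(\mu_\lambda)\le C\lambda$, so $\sum_kc_k|m_k|\bar w_k\le C\sqrt{\lambda D}$. Summing the bound of Lemma 8 against $c_k|m_k|$ gives

$$\mathbb E\mathcal R^\lambda\le D+o(1)\Big(D+\sqrt{D\,\mathbb E\mathcal R^\lambda}\Big)+CNe^{-\kappa N}D_\infty.$$

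Bound the square root by $D+\mathbb E\mathcal R^\lambda$ and rearrange to obtain (2).

**Step 7: Proof of (3).** Replace each $c_k$ by $\min(c_k,K\mu)$. This can only lower $\mathcal R$. It multiplies $F(\mu)$ by at least $h(K)$, and $D(\mu)$ by at least $K\Phi(K)/\Gamma(1+1/a)$. Both factors tend to one as $K\to\infty$. So, for a suitable $K=K(\epsilon)$, it suffices to prove $\mathbb E\mathcal R\ge(1-\epsilon/2)D(\mu)$ when all $c_k\le K\mu$ and $F(\mu)\ge(1+\epsilon/2)N$.

Fix a small $\eta$ and take $\delta$ from Lemma 7. Whenever $\mathbb E\operatorname{tr}Q\ge2\delta N$, (7) gives $F(\mu_\lambda)<F(\mu)$, and so $\mu<\mu_\lambda\le C\lambda N^{-1/a}$. This is impossible for small $\lambda$. Hence some $\lambda$ has $\mathbb E\operatorname{tr}Q=2\delta N$ and $\mu_\lambda>\mu$, and Lemma 7 applies to it.

Now use Step 5 with penalty $\lambda'<\lambda$, and put $\bar w_k:=\Phi(c_k/\mu_\lambda)$.

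- If $a<1$, subadditivity of $f$ and (5) give $\mathbb Ew_k\ge\bar w_k-\eta-o(1)$. We insert this in (11).
- If $a=1$, Markov's inequality gives $\mathbb P(\mu_\lambda\Delta_k>\sqrt\eta)\le2\sqrt\eta$. Since $\mu_\lambda q_k^\lambda\to1$ in probability, Lemma 8 applies with $3\sqrt\eta$ in place of $\eta$. By (10), $\sum_kc_k|m_k|\,\|e_k\|_{L^2}\le D_\infty$.

In either case,

$$\mathbb E\mathcal R^{\lambda'}\ge D(\mu_\lambda)-O(\eta^{1/8})D_\infty,$$

with an implied constant depending only on the law of $\omega$. We have $D(\mu_\lambda)\ge D(\mu)\ge\Phi(K)D_\infty$. Choosing $\eta$ small and letting $\lambda'\downarrow0$ proves (3). ∎

### A.2 Proof of Theorem 2

Multinomial counts are negatively associated. Sums of increasing $[0,1]$-valued functions of the individual counts therefore obey the usual Chernoff bounds (Dubhashi and Ranjan, 1998). This applies to $F(\mu)$.

If $\bar F(\mu)\le(1-\epsilon)N$, then $F(\mu)\le(1-\epsilon/2)N$ except with probability $e^{-\kappa N}$. Likewise, if $\bar F(\mu)\ge(1+\epsilon)N$, then $F(\mu)\ge(1+\epsilon/2)N$ except with that probability. Apply Proposition 1 with $\epsilon/2$ at $\mu=\mu((1\mp\epsilon)N)$. The exceptional events cost at most $e^{-\kappa N}$, because $R\le1$ and $\hat B+\hat V\le1$.

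If $(1-\epsilon)N\ge\bar S$, every $\mu>0$ is admissible in the upper bound, and we let $\mu\downarrow0$. If $(1+\epsilon)N\ge\bar S$, the lower bound is trivial. ∎

### A.3 Proof of Theorem 3

Put $t_k:=np_k$. We use two elementary estimates. If $g$ is concave and increasing with $g(0)=0$, then $|g(c)/g(t)-1|\le|c/t-1|$. Hence

$$|\mathbb Eg(c_k)/g(t_k)-1|\le t_k^{-1/2}.\tag{12}$$

Enoch and Dohmatob use the same estimate for $g(x)=f(x/\mu)$. Next, $\mathbb E[c_kg(c_k)]=t_k\,\mathbb Eg(1+\mathrm{Bin}(n-1,p_k))$ for any $g$. With Jensen's inequality and $h\gtrsim f$, this gives

$$\mathbb Eh(c_k/\mu)\gtrsim\frac{t_k}{\mu+1+t_k},\qquad \mathbb E[c_k\Phi(c_k/\mu)]\ge t_k\,\Phi\Big(\frac{1+t_k}\mu\Big).\tag{13}$$

**Step 1: Stability of the fixed point.** Fix $\tau\in(0,1)$ and suppose $\bar F(\mu)\le(1-\tau)\bar S$. We claim that

$$-\mu\bar F'(\mu)\ge\kappa\bar F(\mu),\qquad \mathbb E\hat B(\mu)\ge\kappa\,(1+\bar F(\mu))^{-1-\alpha}\min_kA_k,\tag{14}$$

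where constants now depend on $\tau,\alpha,a$.

Since $\bar F(\mu)\ge\bar S\,h(1/\mu)$, the parameter $\mu$ is bounded below. Let $j:=\lceil\bar F(\mu)/(1-\tau)\rceil\le d$. The terms $\mathbb Eh(c_k/\mu)$ are nonincreasing in $k$, so $\mathbb Eh(c_j/\mu)\le1-\tau$. By (12), this forces $t_j\le C\mu$. Zipf's law then gives $t_k\le C\mu$ for all $k>\bar F(\mu)/4$.

For these $k$, Markov's inequality and (13) show that, for a large constant $K$,

$$\mathbb P(c_k>K\mu)\le\frac{t_k}{K\mu}\le\tfrac12\,\mathbb Eh(c_k/\mu).$$

The other indices number at most $\bar F(\mu)/4$. Therefore

$$\sum_k\mathbb E\big[h(c_k/\mu)1_{\{c_k\le K\mu\}}\big]\ge\bar F(\mu)/4.$$

As $xh'(x)\ge\kappa h(x)$ on $(0,K]$, the first claim follows. For the second, apply (13) to $k\ge j$. These tokens have total frequency at least $(1+j^{1+\alpha})^{-1}$, because $\sum_{k<j}p_k\le j^{1+\alpha}p_j$.

**Step 2: The asymptotic equivalent.** By (14), $\log\mu(t)$ is a Lipschitz function of $\log t$ for $t\le(1-\tau)\bar S$. Together with $\Phi(x/K)\le K\Phi(x)$, this gives $\rho((1\pm\epsilon)N)=(1+O(\epsilon))\rho(N)$ for small $\epsilon$. Also $\rho(N)\ge e^{-o(N)}$ by (14). Theorem 2 now yields $r_{n,d}(N)\sim\rho(N)=B+V$.

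From here on $A_k\equiv A$. The stated identities for $V$, and for $B$ when $a=1$, follow from $\bar F(\mu)=N$.

The normalizer $L(0)-L(W_*)=n^{-1}\sum_{k\in I}c_k\|M_k\|^2$ has mean $A+(1-A)\bar S/n$. Replacing one observation changes it by at most $4/n$. Since $n\ge N$, it is within any fixed $\eta>0$ of its mean, except with probability exponentially small in $N$. Both $R$ and the normalized regret lie in $[0,1]$, so the exceptional event contributes $o(\rho(N))$. This proves the normalized statement.

**Step 3: Sublinear width.** Let $N=o(\bar S)$ and put $x_k:=t_k/\mu$. From $N\ge\bar S\,h(1/\mu)$ we get $\mu\to\infty$. From $N\ge d\,\mathbb Eh(c_d/\mu)$ and (13) we get $x_d\to0$.

Use (12) when $t_k\ge K$ and (13) when $t_k<K$, and then let $K\to\infty$. This shows that

$$B\sim A\sum_kp_k\Phi(x_k).\tag{15}$$

We also have

$$\bar S\asymp\sum_k\min(1,t_k),\qquad \mathbb Eh(c_k/\mu)\asymp\begin{cases}\min(1,x_k^a),&t_k\ge1,\\ t_k\mu^{-a},&t_k<1.\end{cases}\tag{16}$$

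The upper bounds use Jensen's inequality and $c_k^a\le c_k$. The lower bounds use $\mathbb P(c_k\ge1)\asymp\min(1,t_k)$, and the Paley–Zygmund bound $\mathbb P(c_k\ge t_k/2)\ge1/8$ for $t_k\ge1$. In the same way, $\mathbb Ec_k^a\asymp\min(t_k,t_k^a)$.

When $\alpha\ge1$, define $k_0$ and $k_*$ by $t_k=(k_0/k)^\alpha$ and $x_k=(k_*/k)^\alpha$. Then $k_*=k_0\mu^{-1/\alpha}=o(\min(k_0,d))$.

*Case $\alpha<1$.* For fixed $\eta>0$, we have $x_k\to0$ uniformly over $k\ge\eta d$. The other tokens have total frequency $O(\eta^{1-\alpha})$. Thus (15) gives $B\sim A$.

*Case $\alpha=1$.* Put

$$\ell:=\log(d/k_*)\to\infty,\qquad \ell':=\log(d/\bar S)+a^{-1}\log(\bar S/N)\ge\log(d/N).$$

The bounds $\Phi(x)\lesssim1/x$ and $h(x)\le x^a$ give

$$\sum_{k\le d}k^{-1}\Phi(k_*/k)=\min(\log d,\ell)+O(1).$$

It remains to replace $\ell$ by $\ell'$. By (16):

- If $a=1$ and $k_*\ge1$, then $N\asymp k_*\ell$.
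- If $a<1$ and $k_0\ge d$, then $\bar S\asymp d$ and $N\asymp k_*^ad^{1-a}$.
- If $a<1$ and $1\le k_0<d$, then $\bar S\asymp k_0\log(ed/k_0)$ and $N\asymp\mu^{-a}\bar S$.

In each of these cases $\ell'=\ell+O(\log\ell)$. In the remaining cases $k_*<1$ and $N=O(\log d)$, so both $\min(\log d,\ell)$ and $\min(\log d,\ell')$ are asymptotic to $\log d$. This proves (ii).

*Case $\alpha>1$.* Here $k_0\asymp n^{1/\alpha}\to\infty$ and $\bar S\asymp\min(k_0,d)$. Inserting the integral defining $\Phi$ and substituting $y=su^{-\alpha}$ gives

$$I_1:=\int_0^\infty u^{-\alpha}\Phi(u^{-\alpha})\,du=\frac1a\,\Gamma\Big(1+\frac1\alpha\Big)\Gamma\Big(\frac{\alpha-1}{a\alpha}\Big),$$

$$I_2:=\int_0^\infty h(u^{-\alpha})\,du=\Gamma\Big(1+\frac1\alpha\Big)\Gamma\Big(1-\frac1{a\alpha}\Big)\qquad(a\alpha>1).$$

Both integrands are bounded and decreasing. By (15), $B\sim AI_1k_*^{1-\alpha}/\zeta(\alpha)$ if $k_*\to\infty$. Likewise, $B\asymp1$ if $k_*$ is bounded, and $B\to A$ if $k_*\to0$. It remains to show $k_*\sim N_{\rm eff}$.

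Suppose $a\alpha\ge1$. For fixed $K$, the number $d_K$ of tokens with $t_k\ge K$ is of order $\bar S$. The other tokens contribute $O_K(\mu^{-a}\bar S)$ to $\bar F(\mu)$. By (12),

$$N=\big(1+O(K^{-1/2})\big)\sum_{k\le d_K}h\big((k_*/k)^\alpha\big)+O_K\big(k_*(k_*/\bar S)^{a\alpha-1}\big).$$

If $a\alpha>1$, the right side is $O(k_*)$. Thus $k_*\to\infty$, and letting $K\to\infty$ gives $N\sim I_2k_*$.

If $a\alpha=1$, the right side is $O(k_*\log\bar S)$, so $N_{\rm eff}\to\infty$ forces $k_*\to\infty$. Then $N\sim\Gamma(1+a)k_*\log(\bar S/k_*)$. This implies $\log(\bar S/k_*)\sim\log(\bar S/N)$, as required.

Finally, suppose $a\alpha<1$. The estimate for $\mathbb Ec_k^a$ gives $\Lambda\asymp\bar S^{1-a\alpha}$, and by definition $\sum_k\mathbb E(c_k/\mu)^a=k_*^{a\alpha}\Lambda$. For every $\eta>0$,

$$0\le\Gamma(1+a)x^a-h(x)\le\eta x^a+C_\eta\min(x,x^a).$$

Set $x=c_k/\mu$, take expectations and sum. By Jensen's inequality, the last term contributes at most

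$$C_\eta\sum_k\min(x_k,x_k^a)=O_\eta(k_*)=o(k_*^{a\alpha}\Lambda).$$

Hence $N\sim\Gamma(1+a)k_*^{a\alpha}\Lambda$, which completes (iii). ∎

### A.4 Proof of Corollary 4

(a) Here $t_d\to\infty$, so $\bar S\sim d$. By (12), $\bar F(n\nu)\sim N$. The stability estimate (14) gives $\mu(N)\sim n\nu$, and the claim follows from Theorem 3.

(b) Here $t_d\to0$. If $U\sim\mathrm{Beta}(1,\mu)$, then $f(c/\mu)=1-\mathbb E(1-U)^c$. Therefore $\bar F(\mu)=\mathbb E\,\mathcal S(U)$, where

$$\mathcal S(u):=\sum_k\big[1-(1-up_k)^n\big]=(1+O(1/n))\sum_k(1-e^{-ut_k}).$$

We claim that $\mathcal S(u)/\bar S\to u^\sigma$ for each $u\in(0,1]$.

For $\alpha>1$ we have $1\ll k_0\ll d$, and a Riemann sum gives $\mathcal S(u)\sim\Gamma(1-\sigma)u^\sigma k_0$. This proves the claim and the formula for $\bar S=\mathcal S(1)$.

For $\alpha\le1$, fix $\eta>0$ and let $j$ count the tokens with $t_k>\eta$. Then $j=o(d)$ and $\sum_{k>j}t_k\ge\eta j\sum_{j<k\le d}k^{-1}$, so these $j$ tokens contribute a vanishing fraction of $\mathcal S(u)$. For the others, $1-e^{-ut_k}=(1+O(\eta))ut_k$. Letting $\eta\to0$ proves the claim.

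By bounded convergence, for each fixed $\mu>0$,

$$\frac{\bar F(\mu)}{\bar S}\to\mathbb EU^\sigma=\frac{\Gamma(1+\sigma)\Gamma(1+\mu)}{\Gamma(1+\sigma+\mu)}.$$

The limit is continuous and strictly decreasing from $1$ to $0$. Hence $\mu(N)\to\mu_*$. Substituting into $B=AN\mu(N)/n$ and $V=(1-A)(\bar S-N)/n$ finishes the proof. ∎
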